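# Dictionary learning without bounded codes: Rates, convergence in mean for generic data, and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convergence theorems for proximal alternating methods usually assume bounded iterates. In ℓ₀ dictionary learning this is enforced by a box constraint on the codes, and without the box the codes can diverge for an open set of data. This paper gives a convergence analysis that needs no boundedness. It covers semi-algebraic regularized least squares problems with a smooth model and a lower semi-continuous regularizer bounded below, and all sequences satisfying the usual sufficient decrease and relative error conditions or a weaker scaled condition. For all data, the objective converges at a polynomial rate. For almost all data and every initialization, the fitted values converge in mean, at a polynomial rate, to one of finitely many limits. The fit returned by the usual stopping test also converges as the tolerance tends to zero. These results apply to the accelerated method of Bao, Ji, Quan and Shen with its box removed. Neither "almost all" nor "in mean" can be dropped from the general theorem. In particular, we construct six signals in $\mathbb R^3$ on which that method, with a suitable constant step size and initial point, produces dictionaries and reconstructions that oscillate forever.

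**Index Terms**—dictionary learning, unbounded iterates, semi-algebraic optimization, convergence analysis

## 1 Introduction

Given signals $Y=(y_1,\dots,y_p)\in\mathbb R^{n\times p}$, dictionary learning looks for atoms $D\in\mathbb R^{n\times m}$ and sparse codes $C\in\mathbb R^{p\times m}$ such that the reconstruction $DC^\top$ is close to $Y$. A standard model is

$$\min_{D\in\mathcal D,\;C}\ \tfrac12\|Y-DC^\top\|^2+\lambda\|C\|_0,\tag{1}$$

where $\mathcal D$ is the set of matrices with unit columns. In denoising, the reconstruction is the object that the user keeps.

### 1.1 Overview of the problem

Bao, Ji, Quan and Shen [1] asked for a fast method for (1) with guaranteed convergence. They proved whole-sequence convergence of a multi-block proximal method after adding the constraint $\|C\|_\infty\le M$. Their general theorem likewise assumes a bounded sequence.

This restriction matters. The objective (1) is not coercive, because nearly dependent atoms can carry large codes that cancel. Section 4.1 shows that, with the box removed, the method can follow such a valley to infinity for an open set of data. The sequence then has no cluster point at which to apply the Kurdyka–Łojasiewicz (KL) inequality.

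The dictionaries and the reconstructions nevertheless stay bounded. We ask whether they converge, and how fast.

### 1.2 Motivations and our contributions

The same question arises for any model whose parameters can escape while its fitted values remain bounded. We therefore treat general semi-algebraic regularized least squares problems (Assumption 3.2) and a class of descent sequences that includes those of the KL theory (Definition 3.3).

1. **Rates for all data.** The objective converges at a polynomial rate to one of finitely many values, whether or not the iterates are bounded (Theorem 3.5).
2. **Convergence of the fit for almost all data.** Outside one null set of data, the fitted values converge in mean at a polynomial rate, from every initial point. The output of the usual stopping test converges as well (Theorem 3.5).
3. **Problem (1) itself.** Both statements hold for the accelerated method of [1] with $M=\infty$. For any fixed data, adding an arbitrarily small generic linear term in $D$ makes the dictionary converge in the same sense (Theorem 3.6).
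4. **Sharpness.** For special data, a large constant proximal weight and a suitable initial point, the unperturbed method has dictionaries and reconstructions that do not converge, even in mean (Theorem 4.2). For general descent sequences, ordinary convergence of the fit can fail on an open set of data (Example 4.3).

The positive results come from measuring stationarity against *relative* changes of the coordinates. This measure satisfies a gradient inequality on the whole space. For generic data, it also forces the limiting objective value to determine the limiting fit.

## 2 Related Work

The KL theory of descent methods [4], [5], [6] gives convergence and rates for sequences that are bounded or have a finite cluster point. Josz [11] derives boundedness of gradient descent from boundedness of the gradient flow. Recent results on generic linear convergence [9] and on KL exponents [10] concern critical points at finite distance.

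For dictionary learning, both [1] and the sum-of-outer-products method [7] impose a box on the codes. Recovery results such as [8] assume a generative model and a suitable initial dictionary. Diverging factors are well known in tensor approximation [12], and spurious valleys in fixed-support matrix factorization are studied in [13].

Several of our tools have precedents in the study of smooth functions at infinity. Kurdyka, Orro and Simon [14] proved that a smooth semi-algebraic function has finitely many asymptotic critical values. D'Acunto and Grandjean [15] studied inequalities of the form $\|x\|\|\nabla f(x)\|\ge c|f(x)-v|$. Lemma A.1 is a non-smooth, coordinatewise version of these results. Lemma A.2 is a form of Puiseux's theorem with parameters [18]. Differentiating a critical value with respect to the data is the classical envelope argument; see [17] for generic results on semi-algebraic problems at finite distance. To our knowledge, the resulting theorem for the fitted values of unbounded descent sequences is new.

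Grandjean [16] proved that the direction $x(t)/\|x(t)\|$ converges along escaping semi-algebraic gradient trajectories. Theorem 4.2 shows that cyclic block updates can behave differently. Unlike Powell's cycling examples [19], it has sufficient decrease and increments that tend to zero.

## 3 Numerical Algorithm and Convergence Analysis

### 3.1 Preliminaries on non-convex analysis

The Euclidean and Frobenius norms are written $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and $D_j$ is the $j$-th column of $D$. The operator $T_t$ sets to zero all entries of modulus at most $t$. We write $\partial H$ for the limiting subdifferential [23]. A set is semi-algebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semi-algebraic if its graph is.

**Definition 3.1.** The *relative slope* of $H:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ at $x$ is

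$$\chi(x)=\inf\Big\{\sum_{i=1}^d|x_iu_i|:\ u\in\partial H(x)\Big\},\qquad \inf\emptyset=+\infty.$$

It is unchanged when the coordinates are rescaled, and it is at most $\|x\|\,\|u\|$ for every $u\in\partial H(x)$.

### 3.2 Problem formulation

For data $w\in\mathbb R^N$, consider

$$\min_{x\in\mathbb R^d}\ H_w(x)=h(x)+\tfrac12\|\Phi(x)-w\|^2.\tag{2}$$

We call $\Phi(x)$ the *fitted value*, and write $\chi_w$ for the relative slope of $H_w$.

**Assumption 3.2.** The function $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, lower semi-continuous, semi-algebraic and bounded below. The map $\Phi:\mathbb R^d\to\mathbb R^N$ is $C^1$ and semi-algebraic.

**Definition 3.3.** Suppose that $H_w(x^k)$ is finite and non-increasing, and put

$$\varepsilon_k=\big(H_w(x^k)-H_w(x^{k+1})\big)^{1/2},\qquad s_k=1+\sum_{j=0}^k\varepsilon_j.$$

We call $\{x^k\}$ a *descent sequence* if, for some $b>0$,

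$$\chi_w(x^{k+1})\le b\,s_k\,\varepsilon_k\qquad\text{for all }k.\tag{3}$$

The KL theory [4] uses the following conditions, with constants $\rho_1,\rho_2>0$:

- **(P1)** $H_w(x^k)-H_w(x^{k+1})\ge\rho_1\|x^{k+1}-x^k\|^2$.
- **(P2)** Some $u\in\partial H_w(x^{k+1})$ satisfies $\|u\|\le\rho_2\|x^{k+1}-x^k\|$.

They imply (3), since they give $\|x^{k+1}\|=O(s_k)$ and $\|u\|=O(\varepsilon_k)$. We need the weaker condition (3) because the Lipschitz constants of (1) grow with the codes.

In practice, an algorithm stops when the objective has almost ceased to decrease. Let $K(\theta)=1+\min\{k:\varepsilon_k\le\theta\}$ be the index returned at tolerance $\theta$.

**Definition 3.4.** A sequence $\{z^k\}$ associated with a descent sequence *converges essentially* to $z^*$ if, for some $\beta>0$,

$$\frac1k\sum_{j=1}^k\|z^j-z^*\|=O(k^{-\beta})\qquad\text{and}\qquad\|z^{K(\theta)}-z^*\|=O(\theta^\beta)\quad(\theta\to0).\tag{4}$$

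The second requirement is waived if some $\varepsilon_k$ vanishes. In that case the returned iterate is the same for all small $\theta$.

By the first bound, the running averages converge to $z^*$. It also shows that all but $O(k^{1-\beta/2})$ of the first $k$ terms lie within $k^{-\beta/2}$ of $z^*$.

### 3.3 Descent sequences without boundedness

**Theorem 3.5.** *Under Assumption 3.2, there is a semi-algebraic null set $\mathcal E\subset\mathbb R^N$, depending only on $h$ and $\Phi$, with the following properties.*

1. *For every $w$ and every descent sequence, the limit $v=\lim H_w(x^k)$ belongs to a finite set that depends only on $w$. For some $\alpha\in(0,1)$,*
$$H_w(x^k)-v=O(k^{-\alpha}),\qquad s_k=O(k^{(1-\alpha)/2}).$$
2. *If $w\notin\mathcal E$, then along every descent sequence $\Phi(x^k)$ converges essentially, to a limit determined by $w$ and $v$. If also $\varepsilon_k^2=O(1/k)$, it converges in the ordinary sense.*
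3. *If $w\notin\mathcal E$, then $\Phi(x^k)$ converges in the ordinary sense along any sequence for which $H_w(x^k)$ has a finite limit and $\chi_w(x^k)\to0$.*

*Proof:* see Appendix A. □

Data corrupted by noise with a density avoid $\mathcal E$ with probability one.

### 3.4 Applications in sparse coding

#### 3.4.1 Accelerated dictionary learning without the box

We allow an optional linear term and minimize

$$H(D,C)=\tfrac12\|Y-DC^\top\|^2+\lambda\|C\|_0-\langle A,D\rangle,\qquad D\in\mathcal D.\tag{5}$$

For $A=0$, this is problem (1), and Algorithm 1 includes Algorithm 2 of [1] with $M=\infty$. Every update uses the most recent values of all variables, and $R=Y-DC^\top$ is the current residual.

> **Algorithm 1.** Accelerated dictionary learning without a bound on the codes
>
> Fix $\rho>1$, $\bar\nu\ge\max_j\|A_j\|$, $D^0\in\mathcal D$ and $C^0$. For $k=0,1,\dots$:
>
> (a) Choose $\mu^k\ge\rho\|D^\top D\|_2$ and set $C\leftarrow T_{\sqrt{2\lambda/\mu^k}}\big(C+R^\top D/\mu^k\big)$.
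>
> (b) For $j=1,\dots,m$, put $E=R+D_jC_j^\top$, choose $\nu\in[\|A_j\|,\bar\nu]$, and perform two updates.
>
> - (i) Put $q=EC_j+A_j+\nu D_j$. If $q\ne0$, set $D_j\leftarrow q/\|q\|$.
> - (ii) Set $C_{\ell j}\leftarrow(E^\top D_j)_\ell$ for every $\ell$ with $C_{\ell j}\ne0$.

**Theorem 3.6.** *Fix $n,m,p$ and $\lambda\ge0$. The following statements hold for all initial points and all admissible parameters of Algorithm 1.*

1. *For all $Y$ and $A$, there is $\alpha\in(0,1)$ such that $H(D^k,C^k)$ converges at the rate $O(k^{-\alpha})$ and $\|C^k\|=O(k^{(1-\alpha)/2})$.*
2. *Fix $A$, for instance $A=0$. For all $Y$ outside a semi-algebraic null set, the reconstructions $D^kC^{k\top}$ converge essentially to one of finitely many matrices.*
3. *Fix any $Y$. For all $A$ outside a semi-algebraic null set, the dictionaries $D^k$ converge essentially to one of finitely many dictionaries.*

*The null sets and the finite sets do not depend on the initial point or on the step sizes.*

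*Proof:* see Appendix B. □

#### 3.4.2 Approximate K-SVD and tensor approximation

With $A=0$ and $\nu=0$, step (b) is the dictionary update of approximate K-SVD [3]. Call a pursuit step *safeguarded* if its result is accepted only when it does not increase $\|Y-DC^\top\|$, as suggested in [2].

**Corollary 3.7.** *For almost every $Y$, the following holds. If the approximate K-SVD update alternates with any safeguarded pursuit and the codes stay bounded, then the whole sequence of reconstructions converges. The supports may change infinitely often.*

Next consider the least squares approximation of a tensor $w$ by $\sum_{j=1}^m u_j^1\otimes\dots\otimes u_j^r$. A best approximation can fail to exist for a set of tensors of positive measure [12].

**Corollary 3.8.** *Update the vectors $u_j^l$ cyclically, one at a time, by exact least squares. For almost every $w$ and every initialization, the approximating tensors after each sweep converge essentially, whether or not their rank-one terms stay bounded.*

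*Proofs:* see Appendix B. □

## 4 Examples

In Sections 4.1 and 4.2 we take $A=0$.

### 4.1 The codes diverge for an open set of data

**Proposition 4.1.** *Let $n=m=2$, $p=3$ and $\lambda=1/32$. There are an initial point and a non-empty open set of data for which Algorithm 1 has $\|C^k\|\to\infty$.*

*Proof:* Let $\eta>0$ be small, and let $y_1,y_2,y_3$ lie within $\eta^2$ of $(1,\eta)$, $(1,-\eta)$, $(0,1)$ respectively. Let $D_1^0,D_2^0$ be the normalizations of $(1,-\eta)$, $(1,\eta)$. Put $C_{11}=C_{22}=1$ and $C_{12}=C_{21}=0$, and choose $C_{31}<0<C_{32}$ to represent $(0,1)$ exactly.

While this support and these signs persist, $\|R\|=O(\eta)$. Hence $D_j=(1,0)+O(\eta)$ and $C_{jj}=1+O(\eta)$, and Cramer's rule gives

$$C_{31}\det D=-1+O(\eta),\qquad C_{32}\det D=1+O(\eta).\tag{6}$$

Since $\det D=O(\eta)$, all four non-zero codes exceed $1/2$ in modulus. Before thresholding at $1/(4\sqrt{\mu^k})$, step (a) moves each entry by $O(\eta)/\mu^k$, where $\mu^k\ge1$. Step (b) moves each entry by $O(\eta)$. So the support and signs persist forever.

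Suppose that a subsequence converges to $(D,C)$. By (6), $\det D>0$. By Lemma B.1, the residual of $y_3$ is orthogonal to both atoms and therefore vanishes. The same lemma then gives $D_j=y_j/\|y_j\|$ for $j=1,2$. This implies $\det D<0$, a contradiction. □

### 4.2 The dictionary can oscillate forever

**Theorem 4.2.** *Let $n=3$, $m=4$, $p=6$ and $\lambda=1$. For every sufficiently large $\mu$ and every $\bar\nu\ge0$, there are data and an initial point such that Algorithm 1, with $\mu^k\equiv\mu$ and any admissible weights $\nu$, behaves as follows.*

1. *The support of $C^k$ is constant, and $\|C^k\|\to\infty$.*
2. *There are a non-constant continuous periodic curve $\Gamma$ and times $\tau_k\to\infty$, with $\tau_{k+1}-\tau_k\to0$, such that $D_4^k-\Gamma(\tau_k)\to0$.*
3. *For neither $z^k=D^k$ nor $z^k=D^kC^{k\top}$ is there a $z^*$ with $\frac1k\sum_{j\le k}\|z^j-z^*\|\to0$.*

*Proof:* see Appendix C. □

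The rule $\mu^k=\max(\rho\|D^\top D\|_2,a)$ of [1] gives this constant weight when $a=\mu\ge4\rho$. Thus the convergence theorem of [1] for finite $M$ does not extend to $M=\infty$, even for the dictionary alone. The exceptional set in Theorem 3.6(2) is also necessary.

The oscillation comes from the order of the updates. Along the valley, a cyclic sweep multiplies the gradient by a non-symmetric matrix. The resulting drift has complex eigenvalues, and the codes spiral as they grow.

### 4.3 Convergence in mean is optimal for general descent sequences

**Example 4.3.** Let $x=(t,a,b,s)$, $\iota=ts^2$ and $\Phi=1-\iota^2$. On the closed set where $s\ge12$, $|a|\le s$, $|b|\le s$ and $\iota\in\{-1,0,1\}$, put

$$h=(a/s-\tfrac12)\Phi+1/s+\iota b/s^3.$$

Put $h=+\infty$ elsewhere. Assumption 3.2 holds, and on the domain

$$H_w=(a/s-w)\Phi+1/s+\iota b/s^3+w^2/2.$$

On each sheet of constant $\iota$, the gradient of this expression in $(a,b,s)$ gives a subgradient. Its norm is $O(s^{-2})$ for $\iota=\pm1$ and $O(s^{-1})$ for $\iota=0$.

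Fix any $w\in(-1,1)$ and keep $a=ws$. Start from $\iota=\iota_0\in\{\pm1\}$, $s=s_0$, $b=-\iota_0s_0$, and perform the following cycle.

1. Move $(b,s)$ to $(2\iota_0s_0,2s_0)$ in $\lceil s_0^3\rceil$ equal steps, staying on the sheet. The steps have length of order $s^{-2}$, and $dH_w/ds\le-1/(2s^2)$ along the path.
2. Pass to $\iota=0$ while multiplying $(a,b,s)$ by $1+s^{-2}$. This step has length of order $s^{-1}$ and lowers $H_w$ by at least $s^{-2}$.
3. Pass to $\iota=-\iota_0$ with $(a,b,s)$ fixed. The step length and the decrease both equal $s^{-2}$.

The cycle can now be repeated. The resulting sequence satisfies (P1) and (P2), but $\Phi(x^k)$ takes each of the values $0$ and $1$ infinitely often.

## 5 Summary and Future Work

For the problems and descent sequences considered here, boundedness is not needed for a polynomial rate of the objective. For almost all data, it is also not needed for essential convergence of the fit. This gives a guarantee for a fast method on problem (1) with no bound on the codes.

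Two questions about Algorithm 1 with $A=0$ remain open. We have not shown that, for almost all data, its reconstructions converge in the ordinary sense when the codes diverge. By Example 4.3, a proof would have to use more than the descent conditions. We also do not know whether its dictionary can oscillate for an open set of data. Finally, our exponents $\alpha$ and $\beta$ are not explicit.

## Appendix A: Proof of Theorem 3.5

We use four known facts. The first three are standard [21], [22], and the fourth is the projection formula of [20].

- **(F1)** Sets defined from semi-algebraic sets by first-order formulas are semi-algebraic. This includes the graph of $\partial h$. A semi-algebraic family of non-empty sets has a semi-algebraic selection.
- **(F2)** Near $0$, a semi-algebraic function $g:(0,1)\to\mathbb R$ either vanishes identically, or is $C^1$ with $g(t)\sim ct^r$ and $tg'(t)/g(t)\to r$, for some $c\ne0$ and $r\in\mathbb Q$.
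- **(F3)** Let $U$ be an open ball, and consider finitely many semi-algebraic maps on, and subsets of, $U\times(0,1)$. There are a ball $U'\subset U$ and $t_0>0$ such that each map is $C^1$ on $U'\times(0,t_0)$, and each subset contains this product or is disjoint from it.
- **(F4)** The domain of $h$ is a finite disjoint union of semi-algebraic $C^1$ manifolds, called strata, on each of which $h$ is $C^1$. Every $u\in\partial h(x)$ projects, on the tangent space of the stratum through $x$, to the gradient of the restriction of $h$.

We have $\partial H_w(x)=\partial h(x)+\Phi'(x)^\top(\Phi(x)-w)$. By (F4), any subgradient of $H_w$ may therefore be used in the chain rule along a $C^1$ map into one stratum.

**Lemma A.1 (Global gradient inequality).** *For all $w\in\mathbb R^N$ and $v\in\mathbb R$ there is $c>0$ such that*

$$\chi_w(x)\ge c\,|H_w(x)-v|\qquad\text{whenever }|H_w(x)-v|\le c.$$

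*Proof:* Suppose not. By (F1), there are semi-algebraic curves $x(t)$ and $u(t)\in\partial H_w(x(t))$, $0<t<1$, such that $g(t)=H_w(x(t))-v$ satisfies

$$0<|g(t)|\le t,\qquad\sum_i|x_i(t)u_i(t)|<t|g(t)|.$$

For small $t$, the curve $x$ is $C^1$ and lies in one stratum, and (F2) gives $|x_i'|\le c_0|x_i|/t$ for a constant $c_0$. Hence $|g'|=|\langle u,x'\rangle|\le c_0|g|$, so $tg'/g\to0$. But (F2) and $0<|g|\le t$ imply that this limit is at least $1$. □

**Lemma A.2.** *Let $x:U\times(0,1)\to\mathbb R^d$ be semi-algebraic. There are a ball $U'\subset U$ and $t_0,c_0>0$ such that $x$ is $C^1$ on $U'\times(0,t_0)$ and, on that set,*

$$\|\nabla_wx_i(w,t)\|\le c_0|x_i(w,t)|\qquad\text{for all }i.$$

*Proof:* We treat one coordinate $g=x_i$ and one partial derivative $\partial/\partial w_j$ at a time, shrinking the domain each time. By (F3), we may assume that $g$ is $C^1$ on $U\times(0,t_0)$ and is either identically zero or nowhere zero. In the second case put $\psi=(\partial g/\partial w_j)/g$. For integers $l>1/t_0$, define

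$$\mathcal U_l=\{w:|\psi(w,t)|\le l\text{ for all }t<1/l\},\qquad
\mathcal V_l=\{w:|\psi(w,t)|\ge t^{-1/l}\text{ for all }t<1/l\}.$$

These sets are closed in $U$, and they cover $U$ by (F2). By Baire's theorem, one of them contains a ball.

Suppose that it is some $\mathcal V_l$, and take a segment $[w,w']$ in that ball parallel to the $j$-th axis. For each small $t$, the function $\psi(\cdot,t)$ has constant sign on the segment. Integration gives

$$\big|\log|g(w',t)/g(w,t)|\big|\ge\|w'-w\|\,t^{-1/l}.$$

By (F2), the left side is $O(\log(1/t))$, a contradiction. So some $\mathcal U_l$ contains a ball. □

Let $\mathcal A(w)$ be the set of pairs $(v,z)\in\mathbb R\times\mathbb R^N$ such that, for every $t>0$, some $x$ satisfies

$$\chi_w(x)+|H_w(x)-v|+\|\Phi(x)-z\|<t.\tag{7}$$

This condition is semi-algebraic in $(w,v,z)$. For fixed $w$, Lemma A.1 shows that the values $v$ occurring in $\mathcal A(w)$ have no accumulation point. They form a semi-algebraic subset of $\mathbb R$, so there are finitely many.

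Define $\mathcal E$ as the set of $w$ for which $\mathcal A(w)$ contains two pairs $(v,z_1)$ and $(v,z_2)$ with $z_1\ne z_2$.

**Lemma A.3.** *The set $\mathcal E$ is semi-algebraic and has measure zero.*

*Proof:* It is semi-algebraic by (F1), so it suffices to show that it contains no ball $U$. Suppose that it does, and choose $v(w),z_1(w),z_2(w)$ semi-algebraically on $U$. Then choose semi-algebraic maps $x(w,t)$ and $u(w,t)\in\partial H_w(x(w,t))$ with

$$\sum_i|x_iu_i|+|H_w(x)-v(w)|+\|\Phi(x)-z_1(w)\|<t.$$

After shrinking the domain, $x$ takes values in one stratum and satisfies the bound of Lemma A.2. The function $g_t(w)=H_w(x(w,t))$ is then $C^1$, and

$$\nabla g_t(w)=\sum_iu_i\nabla_wx_i+w-\Phi(x).$$

It follows that

$$|g_t(w)-v(w)|\le t,\qquad\|\nabla g_t(w)-(w-z_1(w))\|\le(c_0+1)t.$$

The functions and their gradients converge uniformly as $t\to0$. Hence $v$ is $C^1$ on a ball, with $\nabla v(w)=w-z_1(w)$. Repeating the argument on a smaller ball gives $\nabla v(w)=w-z_2(w)$. This contradicts $z_1\ne z_2$. □

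Since $h$ is bounded below, $\Phi$ is bounded on each sublevel set of $H_w$. Under the hypotheses of part 3, every cluster point $z$ of $\Phi(x^k)$ has $(v,z)\in\mathcal A(w)$, where $v=\lim H_w(x^k)$. For $w\notin\mathcal E$ there is only one such $z$. This proves part 3.

**Lemma A.4.** *Let $w\notin\mathcal E$ and $(v,z^*)\in\mathcal A(w)$. On each sublevel set of $H_w$, there are $c_0>0$ and $r\in(0,1]$ such that*

$$\|\Phi(x)-z^*\|\le c_0\big(\chi_w(x)+|H_w(x)-v|\big)^r.$$

*Proof:* Let $\Omega(t)$ be the supremum of $\|\Phi(x)-z^*\|$ over all $x$ with $\chi_w(x)+|H_w(x)-v|\le t$. This function is finite, non-decreasing and semi-algebraic. The preceding paragraph shows that $\Omega(t)\to0$ as $t\to0$. By (F2), $\Omega(t)=O(t^r)$ near $0$ for some $r\in(0,1]$. Boundedness of $\Phi$ on the sublevel set covers the remaining points. □

**Proof of part 1.** Put $\eta_k=H_w(x^k)-v$. By Lemma A.1 and (3), there are $c_1\in(0,1]$ and $k_0\ge1$ such that

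$$\varepsilon_k\le1,\qquad c_1\eta_{k+1}\le s_k\varepsilon_k\qquad(k\ge k_0).\tag{8}$$

For these $k$ we have $s_k\le2s_{k-1}$. Bernoulli's inequality then gives

$$\eta_k=\eta_{k+1}+\varepsilon_k^2\ge\eta_{k+1}\Big(1+\frac{c_1\varepsilon_k}{2s_{k-1}}\Big)\ge\eta_{k+1}\Big(\frac{s_k}{s_{k-1}}\Big)^{c_1/2}.$$

So $\eta_{k+1}s_k^{c_1/2}$ is bounded. Substituting this bound in (8) gives $\varepsilon_k\ge c_2\eta_{k+1}^{1+2/c_1}$ for some $c_2>0$. Summing squares and using the monotonicity of $\eta_k$, we obtain

$$(k-k_0)\,c_2^2\,\eta_k^{2+4/c_1}\le\eta_{k_0}.$$

Thus $\eta_k=O(k^{-\alpha})$ with $\alpha=(2+4/c_1)^{-1}$.

By the Cauchy–Schwarz inequality, $\sum_{l\le j<2l}\varepsilon_j\le(l\eta_l)^{1/2}$. Summing over dyadic $l$ gives $s_k=O(k^{(1-\alpha)/2})$. Now (3) yields

$$\frac1k\sum_{j=1}^k\chi_w(x^j)\le\frac{b\,s_k^2}{k}=O(k^{-\alpha}).\tag{9}$$

Along some subsequence, therefore, $\chi_w(x^j)\to0$ and $\Phi(x^j)$ converges to a point $z^*$. Hence $(v,z^*)\in\mathcal A(w)$, and $v$ lies in the finite set found above. □

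**Proof of part 2.** Lemma A.4, (9) and Jensen's inequality give the first bound in (4) with $\beta=\alpha r$. The limit $z^*$ is determined by $(w,v)$ because $w\notin\mathcal E$.

For the second bound, assume that all $\varepsilon_k$ are positive, and put $k=K(\theta)-1$. Then $k\to\infty$ as $\theta\to0$. Since $\varepsilon_j>\theta$ for $j<k$, we have $k\theta\le s_k=O(k^{(1-\alpha)/2})$. Hence $k=O(\theta^{-2/(1+\alpha)})$ and

$$s_k\varepsilon_k\le s_k\theta=O(\theta^{2\alpha/(1+\alpha)})=O(\theta^\alpha).$$

By (3) and (8), $\chi_w(x^{k+1})+\eta_{k+1}=O(\theta^\alpha)$. Lemma A.4 completes the proof of (4).

Finally, if $\varepsilon_k^2=O(1/k)$, then $s_k\varepsilon_k\to0$ and part 3 applies. □

## Appendix B: Proofs of Theorem 3.6 and Corollaries 3.7 and 3.8

Let $\varepsilon_k^2$ be the decrease of (5) in iteration $k$. For a unit vector $d$, put $\Pi_d=I-dd^\top$.

**Lemma B.1.** *Replace step (a) by any update of $C$ that does not increase $H$. If step (b) of iteration $k$ changes $(D_j,C_j)$ from $(d,c)$ to $(d^+,c^+)$, then*

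$$\|c^+-c\|\le\sqrt2\,\varepsilon_k,\qquad\|c\|\,\|d^+-d\|\le\sqrt8\,\varepsilon_k.\tag{10}$$

*There is a constant $b_1$ such that, at the end of each iteration $k$ and for all $j$,*

$$\|\Pi_{D_j}(RC_j+A_j)\|\le b_1(1+\|C_j\|)\varepsilon_k,\qquad
\|(R^\top D_j)|_{\operatorname{supp}C_j}\|\le b_1\varepsilon_k.\tag{11}$$

*Proof:* We always have $q=\|q\|d^+$. Update (i) lowers $H$ by

$$\langle d^+-d,\,q-\nu d\rangle=\tfrac12(\|q\|+\nu)\|d^+-d\|^2.$$

Update (ii) lowers the fidelity term by $\frac12\|c^+-c\|^2$ and does not enlarge the support. So every update is monotone, all residuals are bounded by a constant $R_0$, and

$$(\|q\|+\nu)\|d^+-d\|^2+\|c^+-c\|^2\le2\varepsilon_k^2.\tag{12}$$

Since $\langle d^+,Ec\rangle=\langle c^+,c\rangle$ and $\|A_j\|\le\nu$, we have $\|q\|=\langle d^+,q\rangle\ge\langle c^+,c\rangle-2\nu$. Therefore

$$\|c\|^2\le2\langle c^+,c\rangle+\|c^+-c\|^2\le4(\|q\|+\nu)+\|c^+-c\|^2.$$

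Multiply by $\|d^+-d\|^2$, which is at most $4$, and use (12). This proves (10). In particular, $D_jC_j^\top$ changes by at most $5\varepsilon_k$.

Let $R^+=E-d^+c^{+\top}$ be the residual just after update (ii). Then $R^{+\top}d^+$ vanishes on the support of $c$, and $\Pi_{d^+}q=0$ gives

$$\Pi_{d^+}(R^+c+A_j)=\nu\,\Pi_{d^+}(d^+-d).\tag{13}$$

By (12), the right side has norm at most $\sqrt{2\bar\nu}\,\varepsilon_k$. Replacing $c$ by $c^+$ costs at most $\sqrt2R_0\varepsilon_k$. The remaining updates of the iteration change the residual by at most $5m\varepsilon_k$. This proves (11). □

**Proof of Theorem 3.6.** Set $H=+\infty$ when $D\notin\mathcal D$. Every matrix is a local minimizer of $\|\cdot\|_0$, and every multiple of $D_j$ is normal to the sphere at $D_j$. So $\partial H(D,C)$ contains the element with components $-\Pi_{D_j}(RC_j+A_j)$ and $-R^\top D_j$. Zero codes contribute nothing to the relative slope. By (11),

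$$\chi(D^{k+1},C^{k+1})\le b_2(1+\|C^{k+1}\|)\,\varepsilon_k\tag{14}$$

for some constant $b_2$.

Step (a) is a proximal gradient step. If it changes the codes by $\Delta C$, it lowers $H$ by at least

$$\tfrac12(\mu^k-\|D^\top D\|_2)\|\Delta C\|^2\ge\tfrac12(\rho-1)\|\Delta C\|^2.\tag{15}$$

Together with (10), this gives $\|C^{k+1}\|=O(s_k)$. Hence (14) implies (3).

For parts 1 and 2, apply Theorem 3.5 with $\Phi=DC^\top$, $w=Y$ and $h=\lambda\|C\|_0-\langle A,D\rangle$. For part 3, take $\Phi=D$ and $w=A$, and let $h$ be the objective of (1). In both cases $h=+\infty$ when $D\notin\mathcal D$. The second choice gives (5) up to a constant, because $\|D\|^2=m$ on $\mathcal D$. □

**Proof of Corollary 3.7.** Take $\lambda=0$, $A=0$ and $\nu=0$. Inequality (14) uses only Lemma B.1, so it holds for any safeguarded pursuit. With bounded codes it gives $\chi\to0$, and Theorem 3.5(3) applies. □

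**Proof of Corollary 3.8.** Take $h=0$. Let $X_j$ be the $j$-th rank-one term and $R=w-\sum_jX_j$. An exact least squares update that changes $X_j$ by $\Delta$ lowers the objective by $\frac12\|\Delta\|^2$. So $R$ and all $X_j$ move by $O(\varepsilon_k)$ during sweep $k$, the residual stays bounded, and $\|X_j\|=O(s_k)$.

If $x_i$ is an entry of $u_j^l$, then $-x_i\partial_iH_w$ is the inner product of the corresponding slices of $R$ and $X_j$. It vanishes just after $u_j^l$ is updated, and is therefore $O(s_k\varepsilon_k)$ at the end of the sweep. Thus (3) holds, and Theorem 3.5(2) applies. □

## Appendix C: Proof of Theorem 4.2

We reduce the iteration to a linear flow in $\mathbb R^3$, up to relative errors with a small finite sum.

**Step 1: the linear flow.** Let $e_1,e_2,e_3$ be the standard basis, and put

$$v_1=e_1,\qquad v_2=(e_1+\sqrt2e_2)/\sqrt3,\qquad v_3=e_2.$$

Write their Gram matrix as $G=I+L+L^\top$, with $L$ strictly lower triangular. Let $\gamma=1/\mu$, $\kappa_1=2$, $\kappa_3=5$ and $\kappa_4=1$, and let $\kappa_2$ be near $3$. Define

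$$W=\operatorname{diag}(\kappa_1,\kappa_2,\kappa_3),\qquad B=(I+L)^{-1}(I-\gamma L^\top)(W+G).$$

For $\gamma=0$, expanding a tridiagonal determinant gives

$$\det\big((z+1)I-B\big)=(z-2)(z-\kappa_2)(z-5)+z(z-3).$$

At $\kappa_2=3$ this equals $(z-3)(z^2-6z+10)$. So $B$ has eigenvalues $4$ and $4\pm i$, with real eigenvector $(1/\sqrt3,\,1,\,\sqrt{3/2})$.

At this point the real eigenvalue has derivative $-2$ in $\kappa_2$, while $\frac13\operatorname{tr}B$ has derivative $\frac13$. By the implicit function theorem, for every small $\gamma$ we can choose $\kappa_2$ near $3$ so that these two numbers agree. Then $B$ has eigenvalues $\vartheta$ and $\vartheta\pm i\omega$, with $\vartheta,\omega>0$. Its real eigenvector $a^*$ has positive entries. In a suitable Euclidean norm $|\cdot|$,

$$e^{tB}=e^{\vartheta t}U(t),$$

where $U(t)$ is the rotation by the angle $\omega t$ about $a^*$.

For $a\in\mathbb R^3$, put $\xi_j(a)=a_jv_j$ for $j\le3$, and $\xi_4(a)=-\sum_{j\le3}a_jv_j$. When $\gamma=0$, the first two coordinates of $\xi_4(a^*)/\|\xi_4(a^*)\|$ have moduli $\sqrt{8/33}$ and $\sqrt{25/33}$. For small $\gamma$, we can therefore fix a closed circular cone $\mathcal K$ about $a^*$ on whose non-zero elements all $a_j$ are positive and both moduli exceed $0.4$. We also require $\mu\ge\max(100,4\rho)$.

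**Step 2: the data.** The signals and their supports are as follows.

| Signal | Atoms used |
|---|---|
| $y_j=\kappa_j^{-1/2}v_j$, for $j=1,2,3$ | $j$ |
| $y_4=e_1$ and $y_5=e_2$ | $4$ |
| $y_6=e_3$ | $1,2,3,4$ |

Call the first five signals *private*. Let $P_j$ be the orthogonal projector onto the span of the private signals of atom $j$, and put $Q_j=I-P_j$. The sum of $yy^\top$ over these signals is $P_j/\kappa_j$.

We initialize each private code at its optimal value $\langle y,D_j\rangle$. While the support persists, step (a) leaves such a code unchanged, and update (ii) makes it optimal again. Put $x_j=C_{6j}D_j$. Up to a constant, the objective is then

$$F=\tfrac12\Big\|e_3-\sum_jx_j\Big\|^2+\sum_j\varphi_j(x_j),\qquad\varphi_j(x)=\frac{\|Q_jx\|^2}{2\kappa_j\|x\|^2}.$$

For $x=cd$ with $\|d\|=1$, the gradient $g=\nabla\varphi_j(x)$ equals $-\Pi_dP_jd/(\kappa_jc)$. Direct computation gives

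$$g\perp x,\qquad P_jg=-\kappa_j\|g\|^2\frac{\|x\|^2}{\|P_jx\|^2}P_jx,\qquad\varphi_j(x)=\frac{\kappa_j\|g\|^2\|x\|^4}{2\|P_jx\|^2}.\tag{16}$$

Define a linear function $a=a(x)\in\mathbb R^3$ of the state $x=(x_1,\dots,x_4)$ by

$$\big((I+L)a\big)_j=\Big\langle v_j,\sum_{i\le j}x_i\Big\rangle,\qquad j=1,2,3.\tag{17}$$

It satisfies $a(\xi(a'))=a'$ for every $a'\in\mathbb R^3$.

Choose $\hat a$ with $|\hat a|=1$ in the interior of $\mathcal K$ and off its axis. For large $\sigma_0$, start from

$$x_j^0=\xi_j(\sigma_0\hat a)+e_3/4,\qquad D_j^0=x_j^0/\|x_j^0\|,\qquad C_{6j}^0=\|x_j^0\|.$$

Then $a^0=\sigma_0\hat a$ and $F_0=O(\sigma_0^{-2})$. From now on, implied constants are independent of $k$ and of $\sigma_0$.

We prove by induction that the support and signs of the codes persist, that $a^k\in\mathcal K$, and that $\sigma_k:=|a^k|\ge\sigma_0/2$. Assume this up to the start of iteration $k$. We omit the index $k$ where possible, and write $\xi=\xi(a)$ and $\varepsilon^2=F_k-F_{k+1}$.

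**Step 3: the support persists.** The range of $\xi(\cdot)$ is the kernel of $x\mapsto(Q_1x_1,\dots,Q_4x_4,\sum_jx_j)$. Hence

$$\|x-\xi\|\lesssim\sum_j\|Q_jx_j\|+\Big\|\sum_jx_j\Big\|\lesssim\|x\|\sqrt F+1.$$

For large $\sigma_0$, this gives $\|x_j\|\asymp\sigma$ for all $j$. The third coordinate of the residual of $y_6$ shows that $1\le\sqrt{2F}+\sum_j\|Q_jx_j\|$. Therefore

$$1\lesssim\sigma\sqrt F,\qquad x=\xi+O(\sigma\sqrt F).\tag{18}$$

All non-zero codes consequently exceed $1/3$ in modulus. Each column of the residual has norm at most $1$, so step (a) moves each entry by at most $1/\mu$ before thresholding. Since

$$1/\mu<\sqrt{2/\mu}<1/3-1/\mu,$$

this step preserves the support and signs. On this support the fidelity term can fall by at most $F_0$, so update (ii) moves a code by at most $\sqrt{2F_0}$. It also preserves the support and signs.

**Step 4: estimates for one iteration.** Let $r_0$ be the residual of $y_6$ at the start of the iteration, and $r_j$ its residual after the update of atom $j$. Put $g_j=\nabla\varphi_j(x_j^k)$ and $\delta=\|g_4\|$. By (10) and (15), each update moves each $x_j$ by $O(\varepsilon)$ and each atom by $O(\varepsilon/\sigma)$.

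Let $c_6,c_6^+$ be the code of $y_6$ before and after the update of atom $j$. Since $r_j\perp d^+$, identity (13) reads

$$c_6r_j+\Pi_{d^+}P_jd/\kappa_j=\nu\,\Pi_{d^+}(d^+-d).$$

Thus $c_6r_j=c_6^+\nabla\varphi_j(x_j^{k+1})+O(\varepsilon/\sigma)$. By homogeneity, the gradient and Hessian of $\varphi_j$ are $O(\sigma^{-1})$ and $O(\sigma^{-2})$. It follows that

$$r_j=\nabla\varphi_j(x_j^{k+1})+O(\varepsilon/\sigma^2)=g_j+O(\varepsilon/\sigma^2),\qquad g_j=r_0+O(\varepsilon).\tag{19}$$

By (16) and (18), $-\langle\xi_j,g_j\rangle\gtrsim\sigma^2\|g_j\|^2$. On the other hand, $\sum_j\xi_j=0$ gives

$$\sum_j\langle\xi_j,g_j\rangle=\sum_j\langle\xi_j,g_j-r_0\rangle=O(\sigma\varepsilon).$$

This proves the first estimate below. The others follow from (16) and (19):

$$\sigma\delta^2\lesssim\varepsilon,\qquad\sigma\delta\lesssim\sqrt F\lesssim\sigma(\delta+\varepsilon).\tag{20}$$

In particular,

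$$\delta\sqrt F\lesssim\sigma\delta^2+\sigma\delta\varepsilon\lesssim\varepsilon.\tag{21}$$

Put $\zeta_k=\sqrt{F_k}-\sqrt{F_{k+1}}$, so that $\varepsilon^2\le2\zeta_k\sqrt F$. By (21), $\delta\varepsilon+\varepsilon^2\lesssim\zeta_k$. Using (18), (20) and (21), we obtain

$$\delta\varepsilon+\varepsilon^2+\delta^2\sqrt F+\delta^4+\frac{\varepsilon\sqrt F}{\sigma}+\frac{\varepsilon}{\sigma^2}\ \lesssim\ \zeta_k.\tag{22}$$

**Step 5: the drift.** Let $k\ge1$, and write $\approx$ for equality up to $O(\sigma(\zeta_k+\zeta_{k-1}))$. By (19), $\|g_j\|^2=\delta^2+O(\delta\varepsilon+\varepsilon^2)$. Then (16), (18), (19) and (22) give

$$P_jr_j\approx P_jg_j\approx-\kappa_j\delta^2\xi_j.$$

Atom 4 was updated last in the previous iteration. So $r_0\perp D_4$, and (19) for that iteration gives $P_4r_0\approx P_4g_4\approx-\delta^2\xi_4$. With $f=\delta^2(W+G)a$, it follows that

$$\langle v_j,r_0-r_j\rangle\approx\langle v_j,r_0-g_j\rangle\approx f_j,\qquad j=1,2,3.$$

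Step (a) does not move $x_4$. For $j\le3$, it moves $x_j$ by

$$\gamma D_j\langle D_j,r_0\rangle=\gamma D_j\langle D_j,r_0-g_j\rangle=\gamma v_j\langle v_j,r_0-g_j\rangle+O(\varepsilon\sqrt F)\approx\gamma f_jv_j.$$

The difference $r_0-r_j$ is the sum of the full increments of $x_1,\dots,x_j$ and the increments of the later blocks in step (a). Taking its inner product with $v_j$ and using (17), we find

$$(I+L)(a^{k+1}-a^k)\approx(I-\gamma L^\top)f.$$

Thus $a^{k+1}\approx a^k+\delta^2Ba^k$. Since $\delta^4\lesssim\zeta_k$,

$$a^{k+1}=e^{\delta_k^2B}a^k+O\big(\sigma_k(\zeta_k+\zeta_{k-1})\big).\tag{23}$$

This also holds for $k=0$ if we set $\zeta_{-1}=\sqrt{F_0}$, because the error there is $O(\varepsilon+\sigma\delta^2)=O(\sqrt{F_0})$.

Put $\tau_k=\sum_{i<k}\delta_i^2$ and $\tilde a^k=e^{-\tau_kB}a^k$. The maps $e^{tB}$ are similarities, so (23) gives

$$|\tilde a^{k+1}-\tilde a^k|\lesssim(\zeta_k+\zeta_{k-1})\,|\tilde a^k|.$$

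The factors $\zeta_k+\zeta_{k-1}$ have sum at most $3\sqrt{F_0}$. Hence $|\tilde a^{k+1}-a^0|=O(\sigma_0\sqrt{F_0})$. For large $\sigma_0$, the vector $\tilde a^{k+1}$ lies in $\mathcal K$ and has norm at least $\sigma_0/2$. The same then holds for $a^{k+1}$, which closes the induction.

The same estimate shows that $\tilde a^k$ converges to a point $\tilde a\in\mathcal K$ off the axis, and that $\sigma_k\asymp\sigma_0e^{\vartheta\tau_k}$.

**Step 6: oscillation.** By (20), $\delta_k\to0$. If $\tau_k$ were bounded, then $\sigma_k$ would be bounded, and (20) would give $F_k\to0$, contrary to (18). So $\tau_k\to\infty$ and $\sigma_k\to\infty$. This proves part 1.

By (21), $\sum_k\delta_k^2F_k<\infty$. Since $\sum_k\delta_k^2=\infty$ and $F_k$ is monotone, $F_k\to0$. Now (18) gives $D_4^k-\Gamma(\tau_k)\to0$, where

$$\Gamma(t)=\frac{\xi_4(U(t)\tilde a)}{\|\xi_4(U(t)\tilde a)\|}.$$

The orbit $U(t)\tilde a$ spans $\mathbb R^3$, and $\xi_4$ has rank two. So the values of $\Gamma$ are not all parallel. This proves part 2.

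The reconstruction of $y_4$ is a multiple of $D_4^k$ with norm at least $1/3$. Hence both the dictionaries and the reconstructions have more than one cluster point.

**Step 7: failure of convergence in mean.** By monotonicity of $F_k$, (20) and $\sigma_i\asymp\sigma_0e^{\vartheta\tau_i}$,

$$kF_k\le\sum_{i<k}F_i\lesssim\sum_{i<k}\sigma_i^2(\delta_i^2+\varepsilon_i^2)\lesssim\sigma_k^2.$$

For $\eta>0$ and $k\le l\le(1+\eta)k$, (20) and the Cauchy–Schwarz inequality give

$$\tau_l-\tau_k\lesssim\frac1{\sigma_k}\sum_{k\le i<l}\varepsilon_i\le\frac{\sqrt{\eta kF_k}}{\sigma_k}\lesssim\sqrt\eta.$$

Fix any neighborhood of any point of $\Gamma$. For a sufficiently small $\eta$ and infinitely many $k$, this neighborhood contains $D_4^l$ for all $l\in[k,(1+\eta)k]$. It is therefore visited on a set of iterations of positive upper density.

A limit in mean of $D_4^k$ would have to equal every point of $\Gamma$, which is impossible. The same argument applies to the reconstruction $\langle e_1,D_4^k\rangle D_4^k$ of $y_4$. This proves part 3. □
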